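# Audited Tree Search: The Price of Unknown Noise and Unknown Bias under Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluation oracle may answer late, with noise, and with a bias that shrinks as one pays more. Wang, Basu, and Trummer (2021) gave a tree search for this setting and asked for a lower bound. We characterize, up to logarithmic factors, the simple regret guarantees that one algorithm can achieve simultaneously over any family of noise levels and bias functions. The characterization holds for any number of feedback rounds left by the delay. Adapting to the noise alone or to the bias alone costs only logarithms, but adapting to both can square the required budget. For example, a noiseless biased oracle and a noisy unbiased oracle may each allow regret $\tilde O(\Lambda^{-1/2})$ with budget $\Lambda$, while every algorithm suffers $\Omega(\Lambda^{-1/3})$ on one of them. Delay creates such a gap even where delay and joint adaptation are each harmless alone. A single sampling rule, Audited Tree Search (ATS), matches all of our lower bounds.

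## 1 Introduction

A black-box optimizer learns about an objective $f:\mathcal X\to\mathbb R$ only by paying for evaluations. After spending a budget $\Lambda$, it recommends a point $\hat x$. It is judged by its expected simple regret $\mathbb E[\max f-f(\hat x)]$, which we call regret for short.

**Tree Search with Imperfect Oracles.** Hierarchical tree search (Bubeck et al., 2011) needs only weak smoothness, and its regret depends on the near-optimality dimension $d$. Sen et al. (2019) extended it to noisy multi-fidelity oracles. The PCTS algorithm of Wang et al. (2021) further allows delays of mean $\tau$ and an unknown noise variance $\sigma^2$. For feedback of range $b$ and any $d'>d$, its regret after $T$ queries is

$$O\Big(\big(((\sigma^2+2b)\ln T+\tau)/T\big)^{1/(d'+2)}\Big).$$

That analysis treats the bias function as known, whereas the experiments run without knowing either the bias or the variance. We ask what any algorithm can guarantee in the second situation.

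**Approaches to Adaptation.** Earlier results suggest that little is lost (Table 1). StroquOOL (Bartlett et al., 2019) adapts to the noise range of an unbiased oracle. Kometo (Fiegel et al., 2020) adapts to the bias of a deterministic oracle and comes with a matching lower bound. Both pay only logarithms. Feng et al. (2022, 2023) show that few feedback rounds suffice when the parameters are known. Liu et al. (2025) obtain an additive delay term and a lower bound for cumulative regret at a single fidelity. Polynomial costs of adaptation are known for cumulative regret (Locatelli and Carpentier, 2018). We know of no earlier lower bound for adapting to noise and bias together.

*Table 1: Guarantees when bias $\epsilon$ costs $\epsilon^{-\gamma}$ per query. The ATS row has $b=1$.*

| Algorithm | Regret, up to logarithms | Delay | Noise | Bias |
|---|---|---|---|---|
| ATS | $(\sigma^2/\Lambda)^{\frac1{d+\gamma+2}}+\Lambda^{-\frac1{\gamma+\max(d,1)}}$ | Mean $\lesssim\Lambda/\log\Lambda$ | Unknown | Unknown |
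| StroquOOL | $(b^2/\Lambda)^{\frac1{d+2}}+\Lambda^{-\frac1d}$ | None | Unknown | None |
| Kometo | $\Lambda^{-\frac1{d+\gamma}}$ | None | None | Unknown |
| Feng et al. (2023) | $\Lambda^{-\frac1{d+\gamma}}$ | $O(\log\log\Lambda)$ rounds | None | Known |
| Liu et al. (2025) | $\Lambda^{-\frac1{d+2}}+\tau/\Lambda$ | Stochastic | Known | None |

**Noise Can Imitate Bias.** Suppose that cheap evaluations prefer one point, expensive evaluations prefer another, and no repeated query has ever changed its answer. The cheap evaluations may be biased. Alternatively, the expensive ones may have a rare outcome, such as a diverging training run, that has not yet occurred. Deciding between these explanations takes many expensive evaluations, although neither explanation would need so many on its own. Under long delays, they must also be ordered before the disputed point is known.

**Our Contributions.**

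1. *Algorithmic:* We give a sampling rule that uses no knowledge of the noise, the bias, or $d$. With a suitable final recommendation, it meets every achievable collection of regret targets up to logarithmic factors (Section 3.1).
2. *Theoretical:* We prove matching lower bounds for all algorithms, both without delay (Section 3.2) and for every number of feedback rounds (Section 3.3). Achievability reduces to explicit inequalities on pairs of models.
3. *Quantitative:* We compute the exponents in examples where joint adaptation has a polynomial price, including one where delay creates that price (Section 4).

## 2 Background and Problem Formulation

**The Objective.** The domain $\mathcal X$ has a binary hierarchical partition into nonempty cells, also called nodes. Each node has a fixed representative point, at which it is evaluated. Fix $\rho\in(0,1)$ and put

$$D=\frac{\ln 2}{\ln(1/\rho)},\qquad \ell(x,y)=\inf\{\rho^h: x,y\text{ share a cell of depth }h\}.$$

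The objective attains its maximum $f^*$, and $\Delta_f=f^*-f$. We fix $C_0\ge3\cdot4^D$. Hidden constants may depend on $\rho$ and $C_0$.

**Assumption 1** (Weak Lipschitzness). For all $x,y$, we have $\Delta_f(y)\le\Delta_f(x)+\max\{\Delta_f(x),\ell(x,y)\}$.

**Assumption 2** (Near-optimality dimension $d\in[0,D]$). For every $h$, at most $C_0\rho^{-dh}$ cells of depth $h$ contain a point with $\Delta_f\le2\rho^h$.

Assumption 1 gives $\Delta_f\le\rho^h$ on the depth-$h$ cell of a maximizer. In particular, $\Delta_f\le1$.

**The Oracle.** Following Fiegel et al. (2020), we identify a fidelity with its cost $c\ge1$.

**Assumption 3** (Noise and bias). A query $(x,c)$ returns a fresh sample $Y$ from a law that depends on $(x,c)$. Its mean $f_c(x)$ satisfies
$$|f_c(x)-f(x)|\le\zeta(c),\qquad \operatorname{Var}Y\le\sigma^2,\qquad |Y-f_c(x)|\le b.$$

Here $\sigma$ is finite and $0\le\sigma\le b\le\infty$. The function $\zeta$ is finite, non-increasing, right-continuous, and tends to zero. A *model* is a tuple $\theta=(d,\sigma,b,\zeta)$. An *instance* of $\theta$ is an objective and an oracle satisfying Assumptions 1–3. We define

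$$\kappa_\theta(\epsilon)=\min\{c\ge1:\zeta(c)\le\epsilon\},\qquad v_\theta(\epsilon)=\max\Big\{1,\frac{\sigma^2}{\epsilon^2}\Big\},\qquad m_\theta(\epsilon)=\max\Big\{1,\min\Big\{\frac{\sigma^2}{\epsilon^2},\frac b\epsilon\Big\}\Big\}.$$

Thus $\kappa$ is the price of bias $\epsilon$, and $v$ is the number of samples that averages the noise down to $\epsilon$. The quantity $m$ is the number of samples for which a rare outcome can conceal a shift of $\epsilon$ in the mean.

**From Delays to Rounds.** We use the clock from the experiments of Wang et al. (2021). A query occupies the oracle for $c$ time units, its timestamped answer arrives after a further delay, and the recommendation is due at time $\Lambda$. An *$R$-round algorithm of cost $\Lambda$* submits $R$ batches of queries whose total cost never exceeds $\Lambda$. Each batch depends only on earlier answers and a random seed.

**Lemma 1.**

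1. If the delay is a constant $\tau\ge\Lambda/(R+1)$, every algorithm is an $R$-round algorithm of cost $\Lambda$.
2. If it is a constant $\tau\le(1-\eta)\Lambda/R$, every $R$-round algorithm of cost $\eta\Lambda$ can be run.
3. Suppose the delays are i.i.d., independent of the queries and answers, with mean at most $\Lambda/(4R)$. For any integer $k\ge1$, every $R$-round algorithm of cost $\Lambda/(2k)$ can be run with failure probability at most $\Lambda2^{-k}$.

*Proof.* For (1), let round $j$ contain the queries started in $[(j-1)\tau,j\tau)$. Their answers arrive after time $j\tau$, and queries started at time $R\tau$ or later are answered too late. For (2), wait $\tau$ after each round. For (3), submit each query $k$ times, wait $\Lambda/(2R)$ after each round, and use the first copy to arrive. By Markov's inequality, each copy is late with probability at most $1/2$. ∎

A constant delay $\alpha\Lambda$, with $\alpha\in(0,1)$ fixed, therefore corresponds to $R=\lceil1/\alpha\rceil-1$ rounds.

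**Regret Targets.** Let $\Theta$ be any set of models. Each $\theta\in\Theta$ receives a target $\epsilon_\theta=\rho^{H_\theta}$, with $H_\theta\in\{1,\dots,H_{\max}\}$. We ask whether one algorithm can meet all targets without being told the model. We write $L=H_{\max}+\log(2R\Lambda)$. For polynomially small targets, $H_{\max}=O(\log\Lambda)$.

## 3 ATS: Audited Tree Search

We first describe the algorithm. We then give matching bounds for short delays and for long delays.

### 3.1 Algorithmic Framework

A *probe of type $(c,n)$* at a node $x$ computes $32r$ independent averages, each of $n$ answers at cost $c$. It returns the interval $I$ from the $r$-th smallest average to the $r$-th largest. The midpoint of $I$ is the *score* $y(x,c,n)$.

An instance of $\theta$ *explains* the data if, for every probe, its mean $\mu=f_c(x)$ satisfies

$$I\subseteq\Big[\mu-\frac{8\sigma}{\sqrt n},\ \mu+\frac{8\sigma}{\sqrt n}\Big]\qquad\text{and}\qquad \operatorname{dist}(\mu,I)\le2\min\Big\{\frac\sigma{\sqrt n},\frac bn\Big\}.\tag{1}$$

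Set $W=2C_0\,244^D$ and $\bar\Lambda=16W\Lambda$. Let $\mathcal G$ be the set of powers of two in $[1,\bar\Lambda]$, and let $r$ be a sufficiently large integer of order $L$. A *list* is a set of nodes of equal depth. A node counts as its own descendant.

> **Algorithm 1: ATS with parameters $(R,\Lambda)$**
>
> Start with the single list $\{\text{root}\}$. In each of $R$ rounds, do the following.
>
> 1. For each newly created list $S$, of depth $h$, consider all $h'\in[h,H_{\max}]$ and $c,n\in\mathcal G$ with $|S|2^{h'-h}cn\le\bar\Lambda$. Give every depth-$h'$ descendant of $S$ a probe of type $(c,n)$, unless it already has one.
> 2. Collect the answers. For each depth and all $c,n,w\in\mathcal G$, create a *leader list*. It contains the $w$ nodes with the highest scores of type $(c,n)$, or all nodes with such a score if there are fewer.
> 3. For each depth and all $c,c',n\in\mathcal G$, create a *dispute list*. It contains one node maximizing $|y(x,c,n)-y(x,c',n)|$ among the nodes with both scores, if there are any.
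>
> Among the instances of models in $\Theta$ that explain the data, choose one with the smallest target. Recommend a maximizer of its objective. If there is no such instance, recommend any point.

Each round handles $O(L^4)$ lists and $O(L^3)$ triples $(h',c,n)$ per list. The total cost is therefore $O(RL^8\Lambda)$. The family $\Theta$ and its targets enter only through $H_{\max}$ and the final recommendation.

Several ingredients are borrowed. Ranking nodes and re-evaluating the leaders follows StroquOOL and Kometo. Descending several levels in one round follows Feng et al. (2022). The probe is a variant of median-of-means and of the hull intervals of Kuchibhotla et al. (2024). The recommendation follows the principle of Lepskii (1991). The dispute lists supply the audit that separates noise from bias.

### 3.2 Adapting to Noise and Bias under Short Delays

**Theorem 1** (Achievable targets under short delays). *Consider the conditions*

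$$\epsilon_\theta^{-d_\theta}\,\kappa_\theta(\epsilon_\theta)\,v_\theta(\epsilon_\theta)\le\Lambda\quad\text{for all }\theta\in\Theta,\tag{S1}$$

$$\kappa_\theta(\epsilon)\,m_{\theta'}(\epsilon)\le\Lambda\quad\text{for all }\theta,\theta'\in\Theta,\text{ where }\epsilon=\max\{\epsilon_\theta,\epsilon_{\theta'}\}.\tag{S2}$$

*(a) Suppose an algorithm of cost $\Lambda$, even one with no delay, has regret below $\epsilon_\theta/8$ on every instance of every $\theta\in\Theta$. Then (S1) and (S2) hold with $2560\Lambda$ in place of $\Lambda$.*

*(b) If (S1) and (S2) hold, ATS with parameters $(H_{\max}+2,\,2\Lambda)$ has regret at most $277\epsilon_\theta$ on every instance of every $\theta\in\Theta$. Its cost is $O(L^9\Lambda)$.*

**Corollary 1** (Polynomial bias). *Consider all models with $b=1$ and $\zeta(c)=c^{-1/\gamma}$, where $\gamma=0$ means no bias. Let the delays be as in Lemma 1(3), with mean at most a small constant times $\Lambda/\log\Lambda$. One algorithm with deadline $\Lambda$ achieves, uniformly over $(d,\sigma,\gamma)$, regret*

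$$\tilde O\Big((\sigma^2/\Lambda)^{\frac1{d+\gamma+2}}+\Lambda^{-\frac1{d+\gamma}}+\Lambda^{-\frac1{1+\gamma}}\Big).\tag{2}$$

*The middle term is read as zero if $d+\gamma=0$. The first two terms are necessary even for a known model. For each fixed $\gamma>0$, the third is necessary for every algorithm that achieves (2) on the unbiased models.*

**Consequences of Theorem 1.**

1. *A new constraint.* Condition (S1) is the cost of a known model. Condition (S2) multiplies the bias cost of one model by the concealing power of another. It applies even when the true oracle is noiseless.
2. *The range term is necessary.* The confidence bound of PCTS contains a term proportional to $b$ divided by the sample count. Condition (S1) does not involve $b$, so this term is avoidable when the bias is known (Corollary 2 below). With unknown bias it returns through (S2), but without the factor $\epsilon^{-d}$.
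3. *A threshold at $d=1$.* The third term of (2) is harmless when $d\ge1$. When $d<1$, no algorithm has both the guarantees of Kometo and the optimal variance-dependent guarantees for unbiased oracles.

### 3.3 Adapting to Noise and Bias under Long Delays

Take two models $\theta,\theta'$, possibly equal, ordered so that $\sigma\le\sigma'$. Put $H=\min\{H_\theta,H_{\theta'}\}$, $\epsilon=\rho^H$, and $d^-=\min\{d_\theta,d_{\theta'}\}$. Define the functions

$$\kappa^-=\min\{\kappa_\theta,\kappa_{\theta'}\},\quad\kappa^+=\max\{\kappa_\theta,\kappa_{\theta'}\},\quad n^-=v_\theta,\quad n^+=\max\{v_\theta,m_{\theta'}\}.$$

An omitted argument means $\epsilon$. Let $V(h,h')=\rho^{-d^-h}2^{h'-h}$, which is non-increasing in $h$. Set $h_0=0$, and let $h_j$ be the largest $h\in\{h_{j-1},\dots,H\}$ such that $h=h_{j-1}$ or

$$V(h_{j-1},h)\,\kappa^-(\rho^h)\,n^-(\rho^h)\le\Lambda.\tag{3}$$

Finally, put $M_j=V(h_j,H)\ge\epsilon^{-d^-}$. Informally, $M_j$ counts the depth-$H$ cells still in contention after $j$ rounds on an instance of both models.

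**Definition 1** (Feasibility). The pair is *$(R,\Lambda)$-feasible* if at least one of the following holds:

$$M_{R-1}\,\kappa^+n^+\le\Lambda,\tag{A}$$

$$R\ge2,\qquad M_{R-2}\,\kappa^+n^-\le\Lambda,\qquad\kappa^+n^+\le\Lambda.\tag{B}$$

The targets are feasible if every pair is feasible, including the pairs with $\theta=\theta'$.

Under (A), the last round can audit every remaining cell. Under (B), the search finishes one round early and audits only the largest disputes. The next theorem shows that no other strategy does substantially better.

**Theorem 2** (Achievable targets in $R$ rounds). *Let $R\ge1$.*

*(a) Suppose an $R$-round algorithm of cost $\Lambda$ has regret below $\epsilon_\theta/8$ on every instance of every $\theta\in\Theta$. Then the targets are $(R,(52R)^4\Lambda)$-feasible.*

*(b) If the targets are $(R,\Lambda)$-feasible, ATS has regret at most $277\epsilon_\theta$ on every instance of every $\theta\in\Theta$. It uses $R$ rounds and cost $O(RL^8\Lambda)$.*

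**Corollary 2** (One unknown versus two). *Suppose every pair $(\theta,\theta)$ is $(R,\Lambda)$-feasible. If all models share $\sigma$, or all share $\zeta$, then the targets are $(R,\Lambda)$-feasible. In general, they are $(R,\Lambda^2)$-feasible.*

Reducing adaptation to pairs of models has a precedent in the between-class modulus of Cai and Low (2005), who estimate linear functionals in Gaussian noise. Here the pairwise condition must also account for where and when the data can be collected.

## 4 Explicit Rates

**Setup.** Fix $d$ and compare two models with a common target. The first is noiseless with $\zeta(c)=c^{-1/2}$. The second is unbiased with $\sigma=b=1$. In each, an $\epsilon$-accurate evaluation costs $\epsilon^{-2}$. For the pair,

$$\kappa^-=n^-=1,\qquad\kappa^+=\epsilon^{-2},\qquad n^+=\epsilon^{-1}.$$

Suppose the search has reached accuracy $\Lambda^{-a}$, and the next round pays $\epsilon^{-s}$ per node to reach $\epsilon=\Lambda^{-e}$. The budget constraint is $(D+s)e-(D-d)\min\{a,e\}\le1$. Equivalently,

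$$e\le\Phi_s(a):=\min\Big\{\frac{1+(D-d)a}{D+s},\ \frac1{d+s}\Big\}.$$

For fixed $R$, Theorem 2 therefore gives minimax regret $\tilde\Theta(\Lambda^{-e})$. If the model is known, $e=\Phi_2^R(0)$, where powers denote iteration. If it is unknown,

$$e=\min\Big\{\Phi_2^R(0),\ \max\big\{\Phi_3(\Phi_0^{R-1}(0)),\ \min\{\Phi_2(\Phi_0^{R-2}(0)),\tfrac13\}\big\}\Big\},$$

with the second entry of the maximum omitted for $R=1$.

*Table 2: Minimax exponents for $D=2$, shown as (known model, unknown model). Bold entries mark a polynomial loss. The last column uses Theorem 1.*

| | $R=1$ | $R=2$ | $R=3$ | Short delay |
|---|---|---|---|---|
| $d=0$ | 1/4, **1/5** | 3/8, **1/3** | 7/16, **1/3** | 1/2, **1/3** |
| $d=1$ | 1/4, **1/5** | 5/16, **1/4** | 21/64, 21/64 | 1/3, 1/3 |
| $d=2$ | 1/4, **1/5** | 1/4, 1/4 | 1/4, 1/4 | 1/4, 1/4 |

**Summary of Results.** For $d=0$, the loss persists without any delay. For $d=1$, it disappears once three rounds are available. For $d=2$, delay alone and joint adaptation alone leave the exponent unchanged, but together they lower it.

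Now give the noisy model $b=\infty$, so that $n^+=\epsilon^{-2}$. For $d=0$ and short delays, the exponent falls from $1/2$ to $1/4$. The square in Corollary 2 is therefore attained.

## 5 Discussion and Future Work

Theorems 1 and 2 determine, up to logarithms, how far guarantees for delayed, noisy, multi-fidelity optimization can be improved. Short delays cost nothing polynomial, and neither does ignorance of the noise or of the bias alone. Joint ignorance does, and delay can multiply its price by the number of cells still in contention.

Three questions remain. First, the lower bound for two distinct models uses noise whose law depends on the query, as the models of Bubeck et al. (2011) and Bartlett et al. (2019) allow. With one noise law shared by all queries, our upper bounds and single-model lower bounds still hold, but we do not claim (S2). Second, we have not optimized the logarithmic factors. Third, we do not claim that the final recommendation can be computed efficiently for an arbitrary family $\Theta$.

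# Appendix

## A Proof Details

### A.1 Two Probabilistic Tools

**Lemma 2** (Probes). *For the true instance, a probe satisfies (1) with probability at least $1-3e^{-r/64}$.*

*Proof.* Let $Z$ be one average and $s^2\le\sigma^2$ the variance of one answer. Put $a=2\min\{\sigma/\sqrt n,b/n\}$. We first show that the events $Z\le\mu+a$ and $Z\ge\mu-a$ each have probability at least $1/16$.

If $ns^2\le b^2$, then $s/\sqrt n\le a/2$, and Chebyshev's inequality suffices. Otherwise $X=n(Z-\mu)$ satisfies
$$\mathbb EX^4\le ns^2b^2+3n^2s^4\le4(\mathbb EX^2)^2.$$
Hölder's inequality gives $\mathbb E|X|\ge\frac12\sqrt{\mathbb EX^2}$. Since $X$ is centered, its positive and negative parts each have mean at least $\frac14\sqrt{\mathbb EX^2}$. By Cauchy–Schwarz, $\mathbb P(X>0)$ and $\mathbb P(X<0)$ are both at least $1/16$.

By Hoeffding's inequality, each of the two events holds for at least $r$ of the $32r$ averages, except with total probability $2e^{-r/16}$. This gives the second part of (1).

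Also $\mathbb P(|Z-\mu|>8\sigma/\sqrt n)\le1/64$. Hence fewer than $r$ averages deviate this much, except with probability $e^{-r/64}$. This gives the first part. ∎

The Hellinger affinity of two laws is $\int\sqrt{dP\,dP'}$. Let $T_j(Q)$ be the cost spent in a cell $Q$ during the first $j$ rounds. The *history* consists of the seed and the answers received.

**Lemma 3** (Indistinguishability). *Suppose oracles $O,O'$ agree except at queries with $x\in Q$ and $c\ge\kappa$, where their affinity is at least $1-\eta$. For every $s>0$, the total variation distance between their histories after $j$ rounds is at most*
$$\mathbb P_O(T_j(Q)>s)+\sqrt{2\eta s/\kappa}.$$

*Proof.* We may assume $\eta\le1$. Fix the seed and reveal the answers one at a time. Stop just before the first query that would raise the cost in $Q$ above $s$. The stopped run makes at most $\lfloor s/\kappa\rfloor$ queries at which the oracles differ.

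Backward induction over the queries shows that the two stopped laws have affinity $A\ge(1-\eta)^{\lfloor s/\kappa\rfloor}\ge1-\eta s/\kappa$. Their distance is at most $\sqrt{1-A^2}\le\sqrt{2\eta s/\kappa}$. Couple them optimally. If they agree and the run under $O$ was not stopped, then the full histories agree. ∎

For random instances, we apply Lemma 3 conditionally on the instance and average.

### A.2 The Lower Bound: Proof of Theorem 2(a)

Fix a pair with $\sigma\le\sigma'$ and use the notation of Section 3.3. In this subsection, write $d=d^-$ and $\zeta^-=\min\{\zeta,\zeta'\}$. Hiding the deep levels of a tree from cheap fidelities follows Fiegel et al. (2020). Moving a mean with a rare outcome goes back to Bahadur and Savage (1956).

**Step 1: Two objectives on a random tree.** For $1\le k\le H$, let $N_k=2^{\lfloor(k-1)d/D\rfloor}$. Then $N_{k+1}/N_k\in\{1,2\}$ and $\rho^{-dk}/4\le N_k\le\rho^{-dk}$.

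Let $F_1$ consist of the left child of the root. If $N_{k+1}=2N_k$, let $F_{k+1}$ contain both children of each cell of $F_k$. Otherwise, keep one uniformly random child of each cell, independently. Choose $U$ uniformly from $F_H$. Let $u$ be its representative and $U_k$ its ancestor at depth $k$. By symmetry:

- Given the whole tree $F$, the cell $U_k$ is uniform on $F_k$.
- Given $U_i$ and all choices outside its subtree, $U_k$ is uniform on the $2^{k-i}$ depth-$k$ descendants of $U_i$.

Fix a point $x_0$ in the right child of the root, and define

$$\delta(x)=\max\{\epsilon,\ \ell(x,\textstyle\bigcup F_H)\},$$
$$f_0(x)=-\min\{\delta(x),\ \epsilon/2+\ell(x,x_0)\},\qquad f_1(x)=\max\{f_0(x),\ -\ell(x,u)\}.$$

Both objectives are 1-Lipschitz for $\ell$, so they satisfy Assumption 1. Their maxima are $f_0(x_0)=-\epsilon/2$ and $f_1(u)=0$. They agree outside $U$, where $\ell(x,u)\ge\delta(x)$. On $U$, we have $f_0=-\epsilon$ and $t(x):=f_1(x)-f_0(x)\in[0,\epsilon]$.

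To check Assumption 2, let $x$ be $2\rho^h$-optimal for either objective. Then one of $\ell(x,x_0)$, $\ell(x,u)$, $\delta(x)$ is at most $4\rho^h$. Let $k\ge0$ be minimal with $\rho^k\le4\rho^h$, so that $k\le h$ and $2^{h-k}\le4^D$.

If $k\ge1$, then $x$ lies in the depth-$k$ cell of $x_0$ or $u$, or else $k\le H$ and $x$ lies in a cell of $F_k$. Thus at most $(2+\rho^{-dk})4^D\le C_0\rho^{-dh}$ depth-$h$ cells contain such a point. The same bound is immediate for $k=0$.

Every point in the left half has $\Delta_{f_0}\ge\epsilon/2$, and every point in the right half has $\Delta_{f_1}\ge\epsilon/2$.

**Step 2: Three oracles.** Let $\xi$ have density $p(z)=\frac2\sigma\cos^2(\pi z/\sigma)$ on $[-\sigma/2,\sigma/2]$, with $\xi=0$ if $\sigma=0$. For $\sigma>0$ we have $\|(\sqrt p)'\|_2^2=\pi^2/\sigma^2$, so a shift of size at most $a$ lowers the affinity by at most $\pi^2a^2/(2\sigma^2)$. In all cases, the affinity under such a shift is at least

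$$1-5/n^-(a).\tag{4}$$

*The base oracle $O_0$* returns $\min\{f_0(x),-\zeta^-(c)\}+\xi$. Since $f_0\le0$, its bias is at most $\zeta^-(c)$. Hence $(f_0,O_0)$ is an instance of both models.

Call a query *special* if $x\in U$ and $c\ge\kappa^+$. On special queries, $O_0$ has mean $f_0(x)$. The next two oracles equal $O_0$ on all other queries.

*The biased oracle $O_1$* returns $f_1(x)+\xi$ on special queries. Let $\theta^+$ be a model of the pair with $\kappa_{\theta^+}(\epsilon)=\kappa^+$. For $x\in U$ and $c<\kappa^+$, the bias relative to $f_1$ is at most $\max\{\epsilon,\zeta^-(c)\}\le\zeta_{\theta^+}(c)$. Hence $(f_1,O_1)$ is an instance of $\theta^+$.

*The noisy oracle $O_2$* equals $O_0$ if $n^+\le2n^-$. Otherwise $n^+=m_{\theta'}>2$, and we put $q=2/n^+$. On special queries, $O_2$ then returns

$$f_1(x)+\xi-\beta\,t(x)/q,\qquad\beta\sim\mathrm{Bernoulli}(q)\text{ independent of }\xi.$$

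This answer has mean $f_0(x)$. Its variance is at most $\sigma^2/4+\epsilon^2/q\le\sigma'^2$, and it deviates from its mean by at most $\sigma/2+\epsilon/q\le b'$. Hence $(f_0,O_2)$ is an instance of $\theta'$.

In both cases, $O_1$ and $O_2$ have affinity at least $1-10/n^+$ on special queries. The first case follows from (4). In the second, the affinity is at least $\sqrt{1-q}$.

It now suffices to show that the final histories under $O_1$ and $O_2$ are within total variation $1/2$. By the last sentence of Step 1, the two regrets, averaged over $(F,U)$, would then sum to at least $\epsilon/4$. Some instance would have regret at least $\epsilon/8$, although both targets are at most $\epsilon$.

**Step 3: The cell $U$ stays hidden.** Let $K=(52R)^4$, and compute $h_j$ and $M_j$ with budget $K\Lambda$. For $0\le j<R$, put

$$p_j=\max_{\max\{h_j,1\}\le k\le H}\ \mathbb P_{O_0}\Big(T_{j+1}(U_k)>\frac{\sqrt K\,\Lambda}{V(h_j,k)}\Big).$$

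We claim that

$$p_j\le13(j+1)K^{-1/4}.\tag{5}$$

The first round is independent of $U_k$, which is uniform on $2^{k-1}$ cells. Markov's inequality gives $p_0\le2/\sqrt K$.

Now let $j\ge1$ and $i=h_j+1$. Given $F$, the oracle $O_0$ does not depend on $U$. Therefore

$$\mathbb E_{O_0}T_{j+1}(U_k)\le\Lambda/N_k\le4\Lambda\rho^{dk}.\tag{6}$$

For $h_j\le k\le i$, the right side is at most $8\Lambda/V(h_j,k)$. The probability in the definition of $p_j$ is then at most $8/\sqrt K$.

Suppose that $i<k\le H$. Define $\bar O$ like $O_0$, but with $f_0$ replaced by the constant $-\rho^i$ on $U_i$. On that cell, $-\rho^i\le f_0\le0$. The two oracles therefore agree for $c<\kappa^-(\rho^i)$, and otherwise differ by a shift of at most $\rho^i$. The maximality of $h_j$ gives

$$V(h_{j-1},i)\,\kappa^-(\rho^i)\,n^-(\rho^i)>K\Lambda.$$

Apply Lemma 3 and (4) with $s=\sqrt K\Lambda/V(h_{j-1},i)$. The histories after $j$ rounds under $O_0$ and $\bar O$, taken jointly with $(F,U)$, are within distance

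$$p_{j-1}+\sqrt{10}\,K^{-1/4}.$$

These variables determine the event
$$G=\{T_{j+1}(U_k)>K^{1/4}\,2^{i-k}\,T_{j+1}(U_i)\}.$$
The oracle $\bar O$ does not depend on the choices inside $U_i$, because a point outside $U_i$ is equally far from all points inside. The second symmetry property and Markov's inequality give $\mathbb P_{\bar O}(G)\le K^{-1/4}$.

By (6), under $O_0$ we have $T_{j+1}(U_i)\le K^{1/4}\Lambda/V(h_j,i)$ except with probability $8K^{-1/4}$. If this bound holds and $G$ fails, then $T_{j+1}(U_k)\le\sqrt K\Lambda/V(h_j,k)$. Hence
$$p_j\le p_{j-1}+(9+\sqrt{10})K^{-1/4},$$
which proves (5).

**Step 4: The dispute is found too late.** Suppose the pair is not $(R,K\Lambda)$-feasible. If $\kappa^+n^+>K\Lambda$, Lemma 3 with $s=\Lambda$ bounds the distance between the final histories under $O_1$ and $O_2$ by $\sqrt{20/K}\le1/2$.

Otherwise $M_{R-1}\kappa^+n^+>K\Lambda$, and either $R=1$ or $M_{R-2}\kappa^+n^->K\Lambda$. Compare $O_0$ with $O_1$ after $R-1$ rounds. If $R=1$, their distance $\alpha$ is zero. If $R\ge2$, Lemma 3 and (4) with $s=\sqrt K\Lambda/M_{R-2}$ give

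$$\alpha\le p_{R-2}+\sqrt{10}\,K^{-1/4}.$$

This history determines the queries of round $R$. Consequently,

$$\mathbb P_{O_1}\big(T_R(U)>\sqrt K\Lambda/M_{R-1}\big)\le p_{R-1}+\alpha.$$

Apply Lemma 3 to $O_1$ and $O_2$ with $s=\sqrt K\Lambda/M_{R-1}$. By (5), the distance between their final histories is at most

$$p_{R-1}+\alpha+\sqrt{20}\,K^{-1/4}\le26R\,K^{-1/4}=\tfrac12.$$

By Step 2, this contradicts the assumed regret guarantee. ∎

### A.3 The Upper Bound: Proof of Theorem 2(b)

ATS makes $O(RL^7\Lambda)$ probes, each with fresh samples. By Lemma 2 and our choice of $r$, the true instance explains the data with probability at least $1-\rho^{H_{\max}}$. On this event, the chosen instance has a target no larger than the true one. Since $\Delta_f\le1$, it suffices to prove the following deterministic statement.

**Lemma 4** (Explanations agree). *Suppose the targets are $(R,\Lambda)$-feasible. Let instances of $\theta$ and $\theta'$, with objectives $g$ and $g'$, both explain the data. Then each maximizer of either objective is $276\epsilon$-optimal for the other, where $\epsilon=\max\{\epsilon_\theta,\epsilon_{\theta'}\}$.*

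*Proof.* Order the models so that $\sigma\le\sigma'$, and fix a case, (A) or (B), that the pair satisfies. Write $\kappa=\kappa_\theta(\epsilon)$ and $\kappa'=\kappa_{\theta'}(\epsilon)$. Since $n^+\le v_{\theta'}$, feasibility of $(\theta',\theta')$ gives

$$\epsilon^{-d^-}\kappa'n^+\le\Lambda.\tag{7}$$

Whenever a number specifies a probe type or list size, we round it up to a power of two. This multiplies $cn$ by at most 4 and a list size by at most 2.

Condition (1) has two consequences for probes that have been made:

$$|y(x,c,n)-g_c(x)|\le8a\quad\text{if }n\ge n^-(a),\tag{8}$$

$$|g_c(x)-g'_c(x)|\le10\epsilon\quad\text{if }x\text{ has a probe of type }(c,n^+).\tag{9}$$

For (9), note that $g_c(x)$ is within $8\epsilon$ of every point of the interval, and $g'_c(x)$ is within $2\epsilon$ of some point of it.

**Step 1: Agreement at confirmed nodes.** Call a node

- *audited* if it has a probe of type $(\kappa^+,n^+)$;
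- *checked* if it has probes of types $(\kappa,n^-)$ and $(\kappa',n^-)$ by the end of round $R-1$;
- *repeated* if it has probes of type $(c,n^+)$ for every power of two $c$ up to the rounded value of $\kappa'$.

A node is *confirmed* if it is repeated and audited in case (A), or repeated and checked in case (B). By (9), an audited node satisfies $|g-g'|\le12\epsilon$. We claim that

$$|g(x)-g'(x)|\le68\epsilon\quad\text{at every confirmed node.}\tag{10}$$

Only case (B) needs proof. Put $z(x)=y(x,\kappa,n^-)-y(x,\kappa',n^-)$. At a confirmed node, (8) and (9) place the first score within $9\epsilon$ of $g(x)$ and the second within $19\epsilon$ of $g'(x)$. Thus $|z-(g-g')|\le28\epsilon$ there.

After round $R-1$, a dispute list contains a node $\bar x$ that maximizes $|z|$ among the checked nodes at the depth of $x$. Since $\kappa^+n^+\le\Lambda$, this node is audited and repeated by the end of round $R$. Hence $|z(x)|\le|z(\bar x)|\le40\epsilon$, and (10) follows.

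**Step 2: A sequence of reliable leader lists.** In case (B), inequality (3) forces $h_{R-1}=H$. For $1\le j\le R-1$ and $h_{j-1}<h\le h_j$, assign to depth $h$ the type
$$\big(\kappa^-(\rho^{h_j}),\ n^-(\rho^{h_j})\big).$$
There is one exception: in case (B) with $j=R-1$, assign the type $(\kappa^+,n^-)$.

Let $P_h$ be the set of depth-$h$ nodes with a probe of this type after round $j$, and let $y_h$ denote their scores. Let $S_h\subseteq P_h$ be the leader list created at that time with size parameter $W\rho^{-d^-h}$. Put $S_0=\{\text{root}\}$.

The set $P_h$ contains all depth-$h$ descendants of $S_{h_{j-1}}$. Indeed, the product tested in line 1 of ATS is at most $8W\Lambda$, by (3) or, in the exceptional case, by (B).

Let $E_h$ consist of the nodes of $P_h$ that belong to $S_h$ or are children of nodes in $S_{h-1}$. Both lists are created before round $R$, and each contributes at most $4W\epsilon^{-d^-}$ nodes. Every node of $E_h$ is confirmed:

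- It is repeated, by (7).
- In case (A) it is audited, because $\epsilon^{-d^-}\le M_{R-1}$.
- In case (B) with $j\le R-2$, both lists are created before round $R-1$. The node is checked because $\epsilon^{-d^-}\kappa^+n^-\le\Lambda$.
- In case (B) with $j=R-1$, it has a probe of type $(\kappa^+,n^-)$. ATS gives a node all cheaper types no later than a given type, so the node is checked.

Next, for $x\in E_h$,

$$|y_h(x)-g(x)|\le87\rho^h\qquad\text{and}\qquad|y_h(x)-g'(x)|\le87\rho^h.\tag{11}$$

To see this, let $(c,n)$ be the type assigned to $h$. If $\zeta(c)\le\rho^h$, then (8) gives $|y_h-g|\le9\rho^h$. Otherwise the type is not the exceptional one, $\zeta'(c)\le\rho^h$, and $c$ is at most the rounded $\kappa'$. Then (8) and (9) give $|y_h-g'|\le19\rho^h$. In either case, (10) yields (11).

**Step 3: Both maximizers survive.** Fix a maximizer of $g$ and one of $g'$. We show by induction that their depth-$h$ cells belong to $S_h$ for every $h\le h_{R-1}$. This is clear for $h=0$. For $h\ge1$, the induction hypothesis and Step 2 place both cells in $E_h$.

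Let $\phi$ be either objective and $o$ its optimal cell. Let $\psi$ be the objective whose model has dimension $d^-$, and $o_\psi$ its optimal cell. With $a=\rho^h$, (10) and (11) give

$$y_h(o)\ge\phi^*-88a\ge\phi(o_\psi)-88a\ge\psi(o_\psi)-156a\ge\psi^*-157a.$$

If $o\notin S_h$, then $S_h$ is full and all of its scores are at least $y_h(o)$. By (11), more than $W\rho^{-d^-h}$ nodes, including $o$, then have $\Delta_\psi\le244a$.

This contradicts Assumption 2. Indeed, put $k=\lceil D\log_2244\rceil$, so that $244\le\rho^{-k}$ and $C_02^k\le W$. If $h\ge k$, these nodes have at most $C_0\rho^{-d^-h}$ ancestors at depth $h-k$, each with $2^k$ descendants at depth $h$. If $h<k$, there are fewer than $2^k$ nodes in total.

**Step 4: Comparing the maximizers.** Let $o,o'$ be the two optimal cells at depth $H$. In case (B), they belong to $E_H$ and are confirmed. In case (A), they descend from $S_{h_{R-1}}$ and are audited, because $M_{R-1}\kappa^+n^+\le\Lambda$. Thus $|g-g'|\le68\epsilon$ at both, and

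$$g'(o)\ge g^*-69\epsilon\ge g(o')-69\epsilon\ge(g')^*-138\epsilon.$$

By Assumption 1, every point of the cell $o$ is $276\epsilon$-optimal for $g'$. The same argument applies with $g$ and $g'$ exchanged. ∎

### A.4 Proofs of Theorem 1 and the Corollaries

**Proof of Theorem 1(a).** Use Steps 1 and 2 of Appendix A.2, which do not restrict the number of rounds. If (S2) fails at budget $2560\Lambda$, then some pair has $\kappa^+n^+>2560\Lambda$. Lemma 3 with $s=\Lambda$ bounds the distance between $O_1$ and $O_2$ by $\sqrt{20/2560}<1/2$.

If (S1) fails, take $\theta=\theta'$, so that $O_2=O_0$. By (6), the cost spent in $U$ under $O_0$ exceeds $s=16\Lambda\epsilon^d$ with probability at most $1/4$. Lemma 3 and (4) bound the distance by $1/4+\sqrt{160/2560}=1/2$. Either conclusion contradicts the regret guarantee. ∎

**Proof of Theorem 1(b).** Fix a pair. Applying (S1) to the model with the larger $\kappa(\epsilon)$ gives $\epsilon^{-d^-}\kappa^+n^-\le\Lambda$. Together with (S2), this gives $\kappa^+n^+\le\Lambda$.

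At budget $2\Lambda$, recursion (3) therefore advances at least one level per round until it reaches $H$. For $R=H_{\max}+2$, we obtain $M_{R-2}=\epsilon^{-d^-}$. Condition (B) holds, and Theorem 2(b) applies. ∎

**Proof of Corollary 1.** Here $\kappa_\theta(\epsilon)=\epsilon^{-\gamma}$ and $m_{\theta'}(\epsilon)\le1/\epsilon$. Let $\Lambda_0$ be $\Lambda$ divided by a sufficiently large multiple of $\log^{10}\Lambda$. Take as the target the largest term of (2) at $\Lambda_0$, rounded up to a power of $\rho$. Models with target 1 can be discarded, since the regret is always at most 1.

These targets satisfy (S1) and (S2) at budget $\Lambda_0$, and $H_{\max}=O(\log\Lambda)$. Theorem 1(b) and Lemma 1(3) give (2). The necessity of the first two terms is (S1).

For the third term, let $\epsilon$ be the largest power of $\rho$ with $\epsilon^{-1-\gamma}>2560\Lambda$. The unbiased model $\theta'=(0,\sqrt\epsilon,1,0)$ has $m_{\theta'}(\epsilon)=1/\epsilon$. On this model, (2) is $\tilde O(\epsilon^{1+\gamma/2})$, which is below $\epsilon/8$ for large $\Lambda$. Condition (S2) fails when $\theta'$ and a model with exponent $\gamma$ both receive target $\epsilon$. By Theorem 1(a), some instance of the latter model has regret at least $\epsilon/8$. ∎

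**Proof of Corollary 2.** For a pair $(\vartheta,\vartheta)$, we have $n^+=n^-=v_\vartheta$ and $M_{R-1}\le M_{R-2}$ when $R\ge2$. Hence (B) implies (A) for such a pair.

Now take any pair, let $\vartheta$ be either of its models, and mark the quantities of $(\vartheta,\vartheta)$ with a superscript. The mixed pair has no larger dimension and no larger costs in (3). Since $V$ is non-increasing in its first argument, induction gives $h_j\ge\min\{h_j^\vartheta,H\}$. Therefore $M_{R-1}\le M_{R-1}^\vartheta$, and

$$M_{R-1}\,\kappa_\vartheta(\epsilon)\,v_\vartheta(\epsilon)\le\Lambda\qquad\text{for both choices of }\vartheta.$$

If the models share $\sigma$ or share $\zeta$, then $\kappa^+n^+\le\kappa_\vartheta v_\vartheta$ for one choice, so (A) holds. In general, $M_{R-1}\kappa^+\le\Lambda$ and $n^+\le v_{\theta'}\le\Lambda$. Raising the budget cannot increase $M_{R-1}$, so (A) holds at budget $\Lambda^2$. ∎

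## B Unknown Smoothness under Short Delays

Theorem 1(b) extends to models that each have their own $\rho$, taken from a known compact subinterval of $(0,1)$. The sampling rule uses $\rho$ only through $W$, for which we take the largest value. We change the recommendation slightly. Choose an explaining instance with the smallest target, as before. Then output the best node for its objective among the one-node leader lists created before round $R$.

Suppose the true instance explains the data, and let $\epsilon$ be its target. Apply Steps 1–3 of Appendix A.3 with both instances equal to the true one. They show that the top node of $P_H$, which forms a one-node leader list, is $244\epsilon$-optimal.

For the pair formed by the true and chosen models, (S1) and (S2) give $\kappa^+n^+\le\Lambda$. Every candidate is therefore audited. Inequality (9) does not involve $\rho$, so the two objectives differ by at most $12\epsilon$ at every candidate. The output is thus $268\epsilon$-optimal. Increasing $r$ by a constant factor keeps the failure probability below every target.
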